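# Tuned noise can give random walkers ergodic steady states below the threshold energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A very persistent random walker on an energy level set of a spherical spin glass was recently found to lose ergodicity at the threshold energy, and this was conjectured to mark a change in topology. We ask what the same stationary mean-field equations allow when the noise kernel is chosen freely. For mixed models with interactions of degree at least three that satisfy a convexity condition, including the 3+4- and 3+5-spin models, we prove that some kernels give ergodic solutions strictly below the threshold. In pure models of degree at least three, ergodic solutions with nonnegative correlation approach the threshold but cannot pass it. We also construct models and kernels with an ergodic solution on a level set whose typical points are isolated. Its depth exceeds that of the threshold, and that of a level where typical points are already isolated, by an arbitrarily large factor.

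*Introduction.*— The connectivity of a high-dimensional level set is hard to compute, so it is attractive to measure it with a walker. Kent-Dobias [1] developed this idea for spherical spin glasses. His walker is driven by exponentially correlated noise, and is judged ergodic when the stationary mean-field equations have a solution whose correlation decays. An exact solution of the 2-spin model and numerics for the 3-, 3+4- and 3+5-spin models indicate that, with growing persistence, ergodicity survives down to the threshold energy $E_{\rm th}$. He conjectured that this limit is the level at which typical configurations become disconnected.

The threshold is a familiar end point for slow dynamics. It appears in the aging [2] and weakly sheared [3] solutions of pure models, and is predicted for gradient descent from a random point in the two mixed models above [4]. Lower energies are reached in mixed models by quenching an equilibrated state [5] or by Hessian descent [6], but neither is a steady state that forgets its past. Steady states under colored noise were studied numerically and asymptotically by Berthier and Kurchan [7]. Simulations of the 2-spin model at finite size find an optimal persistence time for a crossing rate [8]. We know of no earlier construction of a noise-driven ergodic state below the threshold.

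The equations of Ref. [1] are written for a general noise kernel, and here we use that freedom. We show that $E_{\rm th}$ is not the limit of these walkers, even in the mixed models studied there. We then show that an ergodic solution does not imply that typical points are connected. The method is to construct the correlation and response first, read off the noise they require, and prove that its power spectrum is nonnegative.

Our dynamical statements concern the stationary equations and use the criterion of Ref. [1]. The kernels we construct are not exponential, and we do not determine which initial conditions lead to our solutions.

*The model.*— Let $H$ be the centered Gaussian function on the sphere $\|x\|^2=N$ with covariance $Nf(x\cdot x'/N)$. Throughout, $f$ is a nonzero polynomial with nonnegative coefficients and no terms of degree below three. The model is pure if $f$ is a monomial and mixed otherwise. We write $k_1=f''(1)$ and

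$$E_{\rm th}=-\frac{f'(1)^2+f(1)\,[f''(1)-f'(1)]}{f'(1)\sqrt{f''(1)}}.$$

The walker obeys $\dot x=\xi-\mu x-\beta\nabla H$. The noise is Gaussian with $\langle\xi_i(t)\xi_j(t')\rangle=2\delta_{ij}\Gamma(t-t')$, and the multipliers $\mu$ and $\beta$ hold the walker on the sphere and on the level set $H=NE$. We call $\Gamma$ a *kernel* if it is a multiple of $\delta$ plus an even integrable function, and its Fourier transform satisfies $\hat\Gamma\ge0$.

*The dynamical equations.*— In a steady state the multipliers are constant. Since the kernel is free, we rescale time to set $\beta=1$. Let $C$ be the correlation, $R$ the response, and

$$k=f''(C),\qquad \Sigma=kR,\qquad D=f'(C).$$

A tilde denotes the Laplace transform, so $\hat R(\omega)=\tilde R(i\omega)$. Equations (8)–(10) of Ref. [1] become

$$1/\tilde R(z)=z+\mu-\tilde\Sigma(z),\tag{1}$$

$$\hat C=|\hat R|^2\,(2\hat\Gamma+\hat D),\tag{2}$$

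$$C(0)=1,\qquad E=-\int_0^\infty DR\,dt.\tag{3}$$

An *ergodic steady state* is a solution in which $C$ is continuous and positive definite and both $C$ and $R$ are integrable. In all the solutions we construct, both decay exponentially. We do not impose the generalized fluctuation–dissipation relation stated in Ref. [1]. The end matter shows that it is not a consequence of these equations.

*Steady states below the threshold.*— For $0<q\le1$ define

$$X(q)=\frac1{\sqrt{f''(q)}},\qquad Y(q)=\frac1{X(q)f'(q)}-\frac{X(q)}q,\qquad Y_0(q)=-X'(q).$$

Our first result assumes that $X$ is convex, which means $3f'''^2\ge2f''f''''$. This holds in all pure models. It also holds for $f=\frac14(q^3+q^4)$ and $f=\frac14(q^3+q^5)$, where 16 times the difference of the two sides is $108+576q+1152q^2$ and $108+720q^2+6000q^4$, respectively.

Convexity implies $Y>Y_0$. Indeed $X(u)\ge X(q)+(q-u)Y_0(q)$, strictly near $u=0$, so

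$$\frac q{X(X+qY)}=f'(q)=\int_0^q\frac{du}{X(u)^2}<\frac q{X(X+qY_0)}.$$

By the Cauchy–Schwarz inequality for the coefficients of $f$, the number

$$g=[Y(1)-Y_0(1)]\,\frac{f(1)[f''(1)+f'(1)]-f'(1)^2}{f'(1)}$$

is then zero in pure models and positive in mixed ones. It is about $0.0124$ in the 3+4-spin model and $0.0481$ in the 3+5-spin model.

We look for solutions that are mixtures of decaying modes,

$$R(t)=\int e^{-\lambda t}\rho(d\lambda),\qquad C(t)=\int e^{-\lambda|t|}c(d\lambda),\qquad c(d\lambda)=\frac{\varphi(\lambda)}{y\lambda}\,\rho(d\lambda).\tag{4}$$

Here $\rho$ and $c$ are probability measures, and $\varphi(\lambda)/y$ is the temperature of the mode with rate $\lambda$. The passive walker has $\varphi\equiv1$. We take

$$\varphi(\lambda)=\min\{1,\max\{0,\,2-\lambda\tau\}\}.\tag{5}$$

Slow modes then share one temperature, as in the picture of Ref. [7], and fast modes are not excited. The time $\tau$ plays the part of a persistence time.

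**Theorem 1.** *Suppose $X$ is convex on $(0,1]$. There are constants $a,b>0$ such that, for every sufficiently large $\tau$, some kernel has an ergodic steady state of the form (4), (5) with*

$$E_{\rm th}-b\tau^{-1/2}\le E\le E_{\rm th}-a\tau^{-1/2}\quad\text{if the model is mixed,}$$

$$E_{\rm th}\le E\le E_{\rm th}+b\tau^{-1}\quad\text{if the model is pure.}$$

*In a pure model, no kernel has an ergodic steady state with $C\ge0$ and $E<E_{\rm th}$.*

The energies therefore tend to the threshold as $\tau\to\infty$, but in mixed models they do so from below.

The mechanism is as follows. The correlation falls to a plateau $q=1-\Delta$, with $\Delta$ of order $\tau^{-1/2}$, and decays to zero much later. The slow motion takes place at the threshold of a sphere of squared radius $qN$, which costs energy. The fluctuations that fill the remaining radius lie in the softest modes, which recovers energy, as a step of Hessian descent does [6]. The balance is

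$$E=E_{\rm th}-g\Delta+O(\Delta^2).\tag{6}$$

The two effects cancel at first order only in pure models.

*Steady states among isolated points.*— The gain in Theorem 1 is small, but no bound on the gain holds across models. For $s>n\ge6$ let

$$f_0(q)=\sum_{p=3}^n\frac{q^p}p,\qquad L=f_0(1),\qquad f(q)=f_0(q)+Lq^s.\tag{7}$$

Call a point $x$ of the level set $H=NE$ *isolated* if its connected component in $\{H\le NE\}$ lies in the cap $x\cdot x'>(1-1/s)N$. Its component in the level set then lies in the same cap. Typical points are drawn from the microcanonical measure, proportional to $\delta(H(x)-NE)\,dx$.

**Theorem 2.** *Fix $n\ge6$. For all sufficiently large $s$, the model (7) has $|E_{\rm th}|\le4\sqrt L$ and the following properties.*

*(i) Some kernel has an ergodic steady state with $-2L<E<-L/2$.*

*(ii) For each $E$ with $-2L<E\le-7\sqrt L$, with probability tending to one as $N\to\infty$, the points that are not isolated have microcanonical measure at most $e^{-N/200}$.*

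Now $L$ grows like $\log n$. Once $L\ge196$, the steady state in (i) lies on a level set described by (ii). It is at least $\sqrt L/14$ times deeper than a level at which typical points are already isolated, and at least $\sqrt L/8$ times deeper than the threshold.

The term $Lq^s$ roughens the landscape on a short length scale, and typical points sit in its narrow wells. Our noise has a fast component that averages this roughness away, so the walker draws its energy from $f_0$ alone. This is consistent because a driven steady state need not sample the microcanonical measure.

*Conclusions.*— The depth reached by a walker depends on its noise as well as on the landscape. Under our convexity condition, the threshold can be passed in every mixed model, and with nonnegative correlations it cannot be passed in a pure one. For general models and kernels, ergodicity of the stationary solution does not locate the loss of typical connectivity even within a constant factor.

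These results do not settle the conjecture of Ref. [1] for the exponential kernel. They show that any proof must use something particular to that kernel. Since the coefficient in (6) comes only from conditions at the plateau, we expect the exponential kernel also to overshoot slightly at large finite persistence, but we have not proved this. Whether a tuned kernel can approach the energy of Hessian descent in a mixed model is also open.

## End Matter

*Constructing the correlation and response.*— A function is completely monotone if it is a positive mixture of exponentials $e^{-\lambda t}$ with $\lambda\ge0$. The use of this class comes from equilibrium mode-coupling theory [9].

Fix $\varepsilon>0$ and a probability measure $c$ on the compact interval $[\varepsilon,\infty]$. Put $C(t)=\int e^{-\lambda t}c(d\lambda)$ for $t>0$. Then $k$ is completely monotone, and $k(t)\le k_1e^{-\varepsilon t}$ because $f''(0)=0$.

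For each $\mu$, the unique solution of (1) is $e^{-\mu t}P(t)$, where $P'=(kP)*P$ and $P(0)=1$. Picard iteration expresses $P$ as a series of nonnegative terms, dominated by the series for $k\equiv k_1$. Hence $P\ge1$, and $P(t)$ is weakly continuous in $c$ at each $t$.

Start from $R_0=0$ and define

$$1/\tilde R_{j+1}(z)=z+2\sqrt{k_1}-\widetilde{kR_j}(z).$$

Suppose $R_j$ is completely monotone with integral at most $k_1^{-1/2}$. The right side is then a complete Bernstein function whose value at zero is at least $\sqrt{k_1}$. The reciprocal of such a function is a Stieltjes function [10], so $R_{j+1}$ has the same two properties. The $R_j$ increase with $j$ and are bounded by one. Their limit solves (1), and so

$$e^{-2\sqrt{k_1}\,t}P(t)\ \text{ is completely monotone with integral at most }k_1^{-1/2}.\tag{8}$$

Let $\mu_0\in[0,2\sqrt{k_1}]$ be the exponential growth rate of $P$, and put $Q=e^{-\mu_0t}P$. Then $Q$ is completely monotone, and zero is in the support of its mixing measure. Its transform $1/(z+\mu_0-\widetilde{kQ}(z))$ is meromorphic for $\operatorname{Re}z>-\varepsilon$. By Stieltjes inversion, zero is an atom, and its weight is the residue

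$$Z=\Big(1+\int tkQ\,dt\Big)^{-1}\ge(1+k_1/\varepsilon^2)^{-1}.$$

Thus $Z\le Q\le1$. It follows that $t^{-1}\log P(t)\to\mu_0$ uniformly in $c$, so $\mu_0$ is continuous in $c$.

Let $\varphi\ge0$ be continuous and nonincreasing, with $\varphi=1$ on $[0,\ell]$ for some $\ell\ge\varepsilon$. Choose $\mu=\mu_0+\varepsilon$, so that $R=e^{-\varepsilon t}Q$. Its mixing measure $\rho$ depends continuously on $c$. So does $\varphi\rho/(y\lambda)$, where $y=\int\varphi\,d\rho/\lambda>0$. The Schauder–Tychonoff theorem gives a fixed point of this map, which is a solution of (1) and (4) with $C(0)=1$.

We define $\Gamma$ by (2). Since $C''$ is a multiple of $\delta$ plus an integrable function, so is $\Gamma$. The condition $\hat\Gamma\ge0$ is proved below.

At the fixed point, write

$$R=-yC'+R_{\rm f},\qquad R_{\rm f}(t)=\int(1-\varphi)e^{-\lambda t}\,d\rho\le e^{-\ell t}.$$

Equation (1) at $z=0$ gives $\mu\ge\int kR\ge yf'(1)$. Also $kQ\le k_1R$ and $\int tR\,dt\le y/\varepsilon+\ell^{-2}$. Therefore

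$$y\le\frac{2\sqrt{k_1}+\varepsilon}{f'(1)},\qquad c(\{\varepsilon\})=\frac Z{\varepsilon y}\ge\frac1{k_1y^2+\varepsilon y(1+k_1\ell^{-2})}.\tag{9}$$

*The limit of slow relaxation.*— Hold $\varphi$ fixed and let $\varepsilon\to0$. We mark the fixed points with a subscript $\varepsilon$ and leave their limits unmarked.

By (9), $y_\varepsilon$ is bounded and $\liminf y_\varepsilon\ge k_1^{-1/2}$. The bounds $R_\varepsilon\ge e^{-\mu_\varepsilon t}$ and $1-C_\varepsilon\le t/y_\varepsilon$ make $\rho_\varepsilon$ and $c_\varepsilon$ tight. Pass to a subsequence along which $y_\varepsilon$, $\mu_\varepsilon$, $\rho_\varepsilon$ and $c_\varepsilon$ converge. The limit solves (1) for $z>0$.

Since $\int d\rho_\varepsilon/\lambda$ is bounded, $\rho$ has no atom at zero. By (9),

$$c=q\,\delta_0+\frac{\varphi\rho}{y\lambda},\qquad q\ge\frac1{k_1y^2}\ge q_0:=\frac{f'(1)^2}{4k_1^2}.$$

Put $\Delta=1-q$ and $\chi=\int R=y\Delta+\int R_{\rm f}$. We claim that the limit satisfies the marginality conditions of Ref. [2],

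$$\chi=X(q),\qquad y=Y(q).\tag{10}$$

Dominated convergence for $R_{\rm f}$ gives $\tilde R_\varepsilon(0)\to\chi_0:=\chi+yq$ and $\tilde\Sigma_\varepsilon(0)\to\tilde\Sigma(0)+yf'(q)$. Comparing (1) at $z=0$ before and after the limit, we find that

$$h(u)=\frac1{\chi_0-yu}-\frac1{\chi_0}-yf'(u)$$

vanishes at $u=q$.

For $0<u<q$, choose $z=z_\varepsilon$ with $z\tilde C_\varepsilon(z)=u$. Then $z_\varepsilon\to0$, because $z\tilde C_\varepsilon(z)$ increases in $z$ and has limit at least $q$ at each fixed $z>0$. We have $\tilde R_\varepsilon(z)=\tilde R_\varepsilon(0)-y_\varepsilon u+O(z)$. By (1) and Jensen's inequality,

$$\frac1{\tilde R_\varepsilon(z)}-\frac1{\tilde R_\varepsilon(0)}\ge y_\varepsilon\int(1-e^{-zt})(-D_\varepsilon')\,dt=y_\varepsilon z\tilde D_\varepsilon(z)\ge y_\varepsilon f'(u).$$

Thus $h\ge0$ on $(0,q)$. Hence $h'(q)\le0$, which says $\chi^2f''(q)\ge1$.

In the other direction, $k\ge f''(q)$ and (1) give $1/\tilde R(z)-1/\chi\ge f''(q)[\chi-\tilde R(z)]$. Dividing by the bracket and sending $z\to0$ gives $\chi^2f''(q)\le1$. So $\chi=X(q)$, and $h(q)=0$ becomes $y=Y(q)$.

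*The plateau and the energy.*— Now assume $X$ is convex, and take $\varphi$ from (5) with $\ell=1/\tau\le1$. Constants depend only on $f$. Let

$$\psi(z)=\chi-\tilde R(z)=\int\frac z{z+\lambda}\,\frac{\rho(d\lambda)}\lambda .$$

Equations (1) and (10) give

$$\frac{\psi(z)^2}{\chi^2\tilde R(z)}=z+\int(1-e^{-zt})\,[k-f''(q)]\,R\,dt.$$

The right side divided by $z$ is nonincreasing and at least one. Hence $\psi(z)/\sqrt z$ is nonincreasing. Since $\tilde R(\ell)\ge1/(\ell+\mu)$, we also get $\psi(\ell)\ge\text{const}\cdot\sqrt\ell$.

Split $\rho$ into $\varphi\rho$ and $(1-\varphi)\rho$. The second part is supported on $\lambda\ge\ell$, so $\psi(z)\le y\Delta+(2z/\ell)\psi(\ell)$. At $z=\ell/16$ the left side is at least $\psi(\ell)/4$. Therefore

$$\psi(\ell)\le8y\Delta,\tag{11}$$

and $\Delta\ge\text{const}\cdot\sqrt\ell$.

For the upper bound on $\Delta$, suppose $d=X(1)-\tilde R(z)>0$. Since $\chi\ge X(1)$, there is $z_1\in[0,z)$ with $\tilde R(z_1)=X(1)$. Subtracting (1) at the two points gives $1/\tilde R(z)-1/X(1)\le z+k_1d$, and hence $d^2\le X(1)^3z$. So $\tilde R(z)\ge X(1)-X(1)^{3/2}\sqrt z$ for every $z>0$. Using the support of $\varphi$ and the convexity of $X$,

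$$Y(q)\,\Delta\,\frac z{z+2\ell}\le\psi(z)\le Y_0(q)\,\Delta+X(1)^{3/2}\sqrt z .$$

The maximum of $Y_0/Y$ on $[q_0,1]$ is less than one. Taking $z$ to be a large fixed multiple of $\ell$ gives $\Delta\le\text{const}\cdot\sqrt\ell$.

By (3), $-E_\varepsilon\to yf(1)+\int f'(C)R_{\rm f}$. We have $0\le f'(1)-f'(C)\le k_1\Delta(1-e^{-2\ell t})$. Replacing $f'(C)$ by $f'(1)$ therefore changes the integral by at most $k_1\Delta\psi(2\ell)$, which is $O(\Delta^2)$ by (11). With (10),

$$-\lim E_\varepsilon=Y(q)f(1)+f'(1)\,[X(q)-\Delta Y(q)]+O(\Delta^2).$$

At $q=1$ the explicit terms equal $-E_{\rm th}$. Differentiating the definition of $Y$ gives

$$Y'(1)=-[Y(1)-Y_0(1)]\,[1+f''(1)/f'(1)].$$

Expansion in $\Delta$ now yields (6) for $\lim E_\varepsilon$, and hence for $E_\varepsilon$ when $\varepsilon$ is small enough.

*Positivity of the noise.*— We show that $\hat\Gamma\ge0$ when $\ell$ is small and $\varepsilon$ is far enough along the subsequence. We first work at positive $\varepsilon$ and drop the subscript. By symmetry and continuity it suffices to take $\omega>0$.

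Write $k(t)=\int e^{-\nu t}\kappa(d\nu)$, where $\kappa$ has mass $k_1$, and set

$$W=|\hat R(\omega)|^{-2},\qquad w(\lambda)=\int\frac{\lambda^2+\omega^2}{(\lambda+\nu)^2+\omega^2}\,\kappa(d\nu).$$

Integration by parts gives $\hat D=(2/\omega)\int_0^\infty\sin(\omega t)\,k\,(-C')\,dt$. Equation (2) and the imaginary part of (1) then read

$$y\hat\Gamma(\omega)=\int\varphi(\lambda)\,\frac{W-w(\lambda)}{\lambda^2+\omega^2}\,\rho(d\lambda),\qquad 1=\int\frac{W-w(\lambda)}{\lambda^2+\omega^2}\,\rho(d\lambda).\tag{12}$$

We will also use

$$w(\lambda)-w(0)=\int\frac{\nu\lambda\,(\nu\lambda-2\omega^2)}{(\nu^2+\omega^2)\,[(\lambda+\nu)^2+\omega^2]}\,\kappa(d\nu).\tag{13}$$

**Step 1: if $W\ge w(0)$, then $\hat\Gamma(\omega)\ge0$.** The derivative of the integrand of $w$ has the sign of $\nu[\lambda(\lambda+\nu)-\omega^2]$, so $w$ is nondecreasing on $[\omega,\infty)$. The derivative of $(\nu\lambda-2\omega^2)/[(\lambda+\nu)^2+\omega^2]$ has numerator

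$$\nu\omega^2+(\lambda+\nu)(\nu^2-\nu\lambda+4\omega^2),$$

which is positive for $0<\lambda\le\omega$. By (13), $[w(\lambda)-w(0)]/\lambda$ is nondecreasing there.

It follows that once $w$ exceeds $W$, it stays above $W$. If it never does, (12) gives the claim directly. Otherwise let $\lambda_*$ be the crossing point. Then $[\varphi(\lambda)-\varphi(\lambda_*)][W-w(\lambda)]\ge0$ for all $\lambda$, and (12) gives $y\hat\Gamma\ge\varphi(\lambda_*)\ge0$.

**Step 2: low and high frequencies.** Let $\omega\le\ell^2/\sqrt{k_1}$. By Step 1 we may assume $W<w(0)$. Since $\nu\lambda(2\omega^2-\nu\lambda)\le\omega^4$, equation (13) gives $W-w(\lambda)\le k_1\omega^2/\lambda^2$. Subtracting the identities in (12), and using $\varphi=1$ on $[0,\ell]$,

$$y\hat\Gamma\ge1-k_1\omega^2/\ell^4\ge0.$$

For $\omega\ge\sqrt{k_1}$ we have $W\ge\omega^2\ge k_1\ge w(0)$, so Step 1 applies.

**Step 3: the remaining frequencies.** These form a compact interval, on which $W$ and $w(0)$ converge uniformly as $\varepsilon\to0$. By Step 1 it suffices to prove $W>w(0)$ in the limit. Let

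$$S=\int_{\lambda>0}\frac{\omega^2}{\lambda^2+\omega^2}\,c(d\lambda),$$

which is positive because $\Delta>0$. Expand $k=\sum_j a_j(C-q)^j$, with $a_j\ge0$. The $j$th power has rates $\lambda_1+\dots+\lambda_j\ge\lambda_1$, so

$$w(0)\le f''(q)+S\sum_{j\ge1}a_j\Delta^{j-1}\le f''(q)+f'''(1)\,S.\tag{14}$$

To bound $W$, put $m=\rho/\lambda$ and $\alpha=\arctan(\omega/\lambda)$. The measure $m$ has mass $\chi$, and $\varphi m$ has mass $y\Delta$. Also $yS=\int\varphi\sin^2\alpha\,dm$ and $\hat R=\int\cos\alpha\,e^{-i\alpha}dm$. Writing $\hat R=|\hat R|e^{-2i\theta}$, we get

$$\chi-|\hat R|=\int\sin^2(\alpha-\theta)\,dm+\chi\sin^2\theta.$$

Integrate the inequality $\sin^2\alpha\le(1+\eta)\sin^2(\alpha-\theta)+(1+\eta^{-1})\sin^2\theta$ against $\varphi m$, with $\eta=y\Delta/\chi$. The result is $yS\le(1+\eta)(\chi-|\hat R|)$. By convexity of $u^{-2}$ and (10),

$$W\ge\frac1{\chi^2}+\frac{2(\chi-|\hat R|)}{\chi^3}\ge f''(q)+\frac{2y\,S}{\chi^2(\chi+y\Delta)}.\tag{15}$$

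As $\ell\to0$ we have $q\to1$, and the coefficient of $S$ in (15) tends to $2Y(1)/X(1)^3$. The coefficient in (14) is $f'''(1)=2Y_0(1)/X(1)^3$, which is strictly smaller. Thus $W>w(0)$ for small $\ell$, and $\Gamma$ is a kernel.

*The bound for pure models.*— Let $f$ have degree $p$ and be a monomial, and consider any ergodic steady state with $C\ge0$. Then $R\ge0$ and $\Sigma\ge0$, so $\operatorname{Re}(1/\hat R)\ge\mu-\tilde\Sigma(0)>0$.

Write (2) as $(i\omega+\mu-\hat\Sigma)\hat C=\overline{\hat R}\,(2\hat\Gamma+\hat D)$. Take real parts, discard the nonnegative noise term, and integrate over $\omega$. This gives

$$\mu\ge\int[f''(C)\,C+f'(C)]\,R\,dt=p|E|.$$

If $\mu\le2\sqrt{k_1}$, then $|E|\le2\sqrt{k_1}/p=|E_{\rm th}|$. Otherwise we use the integral bound in (8), whose proof needs only $0\le k\le k_1$. It gives $|E|\le f'(1)/\sqrt{k_1}\le|E_{\rm th}|$.

Together with (6) and the bounds on $\Delta$, this proves Theorem 1. ∎

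*Adding a rough term.*— We turn to Theorem 2. As $s\to\infty$ we have $f'(1)\sim Ls$ and $f''(1)\sim Ls^2$, so $|E_{\rm th}|\to3\sqrt L$.

Apply the fixed-point construction to $f_0$ with $\varphi\equiv1$. By (12), $\hat\Gamma\equiv1/y$, so this is the passive walker. In the limit $\varepsilon\to0$ we have $\chi=y(1-q)$, and $h(q)=0$ reads $q=y^2(1-q)f_0'(q)$. Since $f_0'(q)\le q/(1-q)$, the limit has $y\ge1$. By (9) it also has $y^2\le2(n+1)/(n-2)<4$.

Fix a small $\varepsilon$ with $\frac12<y<2$, and call this solution $C_0,R_0$. It has $\int R_0=y$ and energy $-yL$. For the full model put

$$C(t)=(1-s^{-1/2})\,C_0(t)+s^{-1/2}e^{-s|t|}.$$

Construct $Q$ from $k=f''(C)$ as before. Since $Z\le Q\le1$, there is $\eta>0$ for which $R=e^{-\eta t}Q$ has integral $y$. It solves (1), which now reads

$$1/\tilde R(z)=z+1/y+\int(1-e^{-zt})\,kR\,dt.\tag{16}$$

For large $s$ and $t\ge0$, we have $C\le e^{-\varepsilon t}$ and $C\le1-\frac12s^{-1/2}\min(st,1)$. Hence

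$$C^{s-2}\le e^{-s^{3/2}t/4}+e^{-\varepsilon t-\sqrt s/4}.$$

The term $Lq^s$ therefore contributes $O(s^{-1})$ to $\int tk\,dt$ and $O(s^{-1/2})$ to $\int D\,dt$. Moreover $f_0''(C)\to f_0''(C_0)$ and $D\to D_0:=f_0'(C_0)$ in $L^1$.

The functions $R$ are monotone and bounded by one, so they have pointwise subsequential limits as $s\to\infty$. Any limit solves (16) for $z>0$ with $k=f_0''(C_0)$. It thus solves the same response equation as $R_0$ for some $\mu$, and has the same integral. The integral determines $\mu$, so $R\to R_0$. In particular $E\to-yL$.

Equation (16) now gives $|1/\hat R-1/\hat R_0|\le o(1)(1+|\omega|)$, while $|1/\hat R_0|\ge\max(1/y,|\omega|)$. Also $\hat C\ge(1-s^{-1/2})\hat C_0$. Defining $\Gamma$ by (2), we obtain, uniformly in $\omega$,

$$2\hat\Gamma=\frac{\hat C}{|\hat R|^2}-\hat D\ge(1-o(1))\Big(\frac2y+\hat D_0\Big)-\hat D_0-o(1).$$

This is positive for large $s$ because $\hat D_0$ is bounded. Part (i) follows.

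*Isolation of typical points.*— We condition on a reference point and look for a barrier around it, following Ref. [11]. Let $V=f(1)=2L$, let $\sigma$ be the uniform probability measure on the sphere, and put $\Omega=\int\delta(H-NE)\,d\sigma$.

We use the following consequence of the spherical Parisi formula [12]. If $\beta^2f(q)+q+\log(1-q)\le0$ on $[0,1)$, then $N^{-1}\log\int e^{-\beta H}d\sigma\to\beta^2V/2$ in probability.

Take $s$ so large that $\sum_{p=n+1}^s1/p\ge L$. Then $f(q)\le\sum_{p\ge2}q^p/p$, so the hypothesis holds for all $0\le\beta\le1$. For $-V<E<0$, the Gärtner–Ellis argument gives

$$\sigma\{H\le NE\}=e^{-NE^2/2V+o(N)}.$$

By spherical isoperimetry, the normalized area of the level set is at least a constant times this volume. With high probability $\|\nabla H\|=O(\sqrt N)$ on the whole sphere. Since $\Omega$ is the integral of $1/\|\nabla H\|$ over the level set,

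$$\Omega\ge e^{-NE^2/2V-o(N)}\tag{17}$$

with high probability.

Put $r=1-1/s$ and $B_x=\{x':x\cdot x'=rN\}$. A point $x$ is isolated whenever $\min_{B_x}H>NE$. Given $H(x)=NE$, the field on $B_x$ has constant mean $NEf(r)/V$. Since $f(r)\le L+L/e$ and $|E|\ge7\sqrt L$, this mean exceeds $NE$ by at least $2.2N\sqrt L$.

The centered conditional field has variance at most $NV$. Its increments on $B_x$ have variance

$$2N[f(1)-f(x'\cdot x''/N)]\le f'(1)\,\|x'-x''\|^2.$$

The Sudakov–Fernique comparison with a linear field bounds its expected maximum by $N\sqrt{f'(1)(1-r^2)}$. This is at most $2N\sqrt L$, because $f'(1)\le sV$. By symmetry and Gaussian concentration,

$$\mathbb P\Big(\min_{B_x}H\le NE\ \Big|\ H(x)=NE\Big)\le\exp\Big[-\frac{(0.2N\sqrt L)^2}{2NV}\Big]=e^{-N/100}.$$

By the Rice formula for level sets [13], the expected contribution to $\Omega$ of points with $\min_{B_x}H\le NE$ is at most the density of $H(x)$ at $NE$ times this probability. That is at most $e^{-NE^2/2V-N/100}$. Markov's inequality and (17) give part (ii), and complete the proof of Theorem 2. ∎

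*The fluctuation–dissipation relation.*— Let $A(t)=R(t)-R(-t)$, and let $M$ be the Fourier multiplier $|\hat R|^{-2}$. Equations (1) and (2) imply

$$(M-k)A=-2\delta',\qquad(M-k)C'=2\Gamma'.$$

Equation (11) of Ref. [1] asserts that $C'=-\Gamma*A$. Together with the equations above, this requires $k\,(\Gamma*A)=\Gamma*(kA)$, which is automatic for white noise or for constant $k$.

For the exponential kernel $\Gamma^{-1}=\delta-\tau_0^2\delta''$ with $\tau_0>0$, the requirement becomes $k''C'+2k'C''=0$. Then $k'C'^2=f'''(C)\,C'^3$ is constant for $t>0$. The constant must be zero because $C$ is bounded. Since $f'''(1)>0$, this forces $C\equiv1$. No ergodic steady state of our models with exponential noise can therefore satisfy the relation.
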